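\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,enumerate}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\E}{\mathsf{E}}
\newcommand{\cA}{\mathcal A}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\begin{document}
\title{Feedback Control via Integrated Sensing and Communication: When Order-Threshold Policies Are Optimal}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper asks when integrated sensing and communication (ISAC) for feedback control admits an optimal order-threshold policy. A base station either measures a Gauss--Markov source or sends it a state estimate, over Bernoulli links and under a finite-horizon quadratic cost. Soleymani, Assaad, and Baras proved that the switching region is monotone in both estimation covariances if the unknown value functions satisfy an operator inequality. We replace this hypothesis by conditions on the model data. Let $\sigma$ be the sensing signal-to-noise ratio and $\theta\ge0$ the extra price of a transmission. For a scalar source with $|A|\le1$, time-invariant weights, and communication at least as reliable as sensing, $\sigma\ge3$ suffices for every horizon and price. In any dimension, we give a sufficient matrix inequality that does not involve the price. Under a loss-rate bound and bounded, nondegenerate error weights, $\sigma^2\ge c(1+\theta)$ also suffices, uniformly in the horizon and even for unstable sources. For invertible $A$ and a constant error weight $\Gamma\neq0$, we obtain an exact classification. Sufficiently accurate sensing guarantees the structure for all horizons, prices, and links ordered as above if and only if $\Gamma+A^T\Gamma A\succ0$ and the source is either stable or scalar with $|A|=1$. In this setting, the order $\sigma^2\asymp\theta$ is tight for unstable vector sources with reliable links.
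\end{abstract}

\section{Introduction}
Integrated sensing and communication (ISAC) lets one radio platform observe a physical process and exchange data with it~\cite{liu}. When a controller depends on such a platform, the two functions compete for time. A slot spent on sensing improves an estimate that the controller has not yet received. A slot spent on communication delivers that estimate while it grows older.

A natural rule is to transmit when the uncertainty of the controller is large and that of the base station is small. Soleymani, Assaad, and Baras~\cite{sab} formalised this rule as an order-threshold structure and proved its optimality under a local Lipschitz condition. That condition concerns the optimal value function at every stage and over an unbounded set of covariances. It leaves open which systems have the structure, and whether all of them do. This paper proves the structure from the model data for broad classes of systems, and shows that it can fail outside them.

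\section{Related Work}
Two lines of research bear on the problem.

\subsubsection{Decision-Level ISAC}
The model, its reduction to a covariance problem, and the conditional threshold theorem come from~\cite{sab}, where communication is assumed to be at least as reliable as sensing. For a discounted age-of-information cost, a monotone switching curve is derived in~\cite{aoi}, and ordered thresholds for three modes in~\cite{zanni}. Both papers use the fact that sensing is optimal when the two ages agree, and~\cite{zanni} derives a recursion for increments along this diagonal. We borrow both ideas. In an age model, a successful measurement erases the previous state of the base station. A noisy Kalman update retains part of it, and this memory is the difficulty addressed here.

\subsubsection{Covariance-Based Scheduling}
The separation of measurement scheduling from linear-quadratic-Gaussian control goes back to~\cite{meier}. Threshold rules are known for transmitting estimates over a lossy link~\cite{leong} and for costly observation of a scalar process~\cite{dance}. In those problems, measuring and transmitting do not exclude each other. Concavity of Riccati maps and of the resulting value functions is a standard tool~\cite{sinopoli,hmedi}, as is the method of increasing differences~\cite{topkis}.

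\subsection{Contributions and Outline}
Theorem~\ref{thm:main} proves the conclusion of~\cite[Theorem~1]{sab} under each of three conditions, none of which involves a value function. Two of them apply in every dimension and allow either link to be the more reliable one. Theorem~\ref{thm:conv} shows that the hypothesis of~\cite{sab} cannot simply be deleted, even for scalar sources. For invertible dynamics and a constant error weight, the two theorems combine into the classification in Corollary~\ref{cor}. Section~\ref{sec:prob} states the problem, Section~\ref{sec:main} contains the results and proofs, Section~\ref{sec:num} works out two examples, and Section~\ref{sec:con} concludes.

\section{Problem Statement}\label{sec:prob}
We use the model of~\cite{sab}. Throughout, $\preceq$ is the Loewner order, $\ip XY=\tr(XY)$, $\|\cdot\|$ is the spectral norm, and $\rho(\cdot)$ is the spectral radius.

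\subsection{System Model}
The source has state $x_k\in\mathbb R^n$ and obeys
\[
x_{k+1}=Ax_k+Ba_k+w_k,\qquad 0\le k\le N.
\]
In slot $k$, the base station senses ($u_k=0$) or transmits ($u_k=1$). The attempt succeeds ($\gamma_k=1$) with probability $\lambda_s\in(0,1]$ or $\lambda_c\in(0,1]$, respectively, independently of the past and of the noises. We write $\bar\lambda=1-\lambda$.

Successful sensing yields $y_{k+1}=Cx_{k+1}+v_{k+1}$. A successful transmission gives the source a message $z_{k+1}$ containing the base station's minimum mean-square error (MMSE) estimate of $x_k$. The initial state and the noises are independent and Gaussian, with $w_k\sim\mathcal N(0,W)$, $v_k\sim\mathcal N(0,V)$, and $W,V\succ0$.

The change of coordinates $x\mapsto W^{-1/2}x$ preserves the Loewner order, so \emph{we take $W=I$}. Put
\[
R=C^TV^{-1}C,\qquad \sigma=\lambda_{\min}(R).
\]
In the original coordinates, $\sigma$ is the least eigenvalue of $WC^TV^{-1}C$.

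\subsection{Decision-Making Problem}
The mode $u_k$ is a function of $(u_{0:k-1},\gamma_{0:k-1})$. The control $a_k$ may also depend on the messages received up to time $k$. The two policies are chosen to minimise
\begin{equation}\label{eq:cost}
\E\Big[\sum_{k=0}^{N+1}x_k^T\Omega^x_kx_k+\sum_{k=0}^N\big(a_k^T\Omega^a_ka_k+\theta^s(1-u_k)+\theta^cu_k\big)\Big],
\end{equation}
where $\Omega^x_k\succeq0$, $\Omega^a_k\succ0$, and the \emph{price} $\theta:=\theta^c-\theta^s$ is nonnegative.

\section{Main Results}\label{sec:main}
We begin with the known reduction to a covariance problem. Let $S_{N+1}=\Omega^x_{N+1}$ and
\[
L_k=(B^TS_{k+1}B+\Omega^a_k)^{-1}B^TS_{k+1}A,\quad
\Gamma_k=A^TS_{k+1}BL_k\succeq0,\quad
S_k=\Omega^x_k+A^TS_{k+1}A-\Gamma_k .
\]
We call $\Gamma_k$ the \emph{error weight}. Define the maps
\[
\Phi X=AXA^T+I,\qquad gX=(X^{-1}+R)^{-1},\qquad \Psi=g\circ\Phi,\qquad \cA X=A^TXA.
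\]
Let $\hat x_k$ be the MMSE estimate at the source. Let $P_k$ and $Q_k$ be the error covariances at the source and at the base station.

\begin{proposition}[{\cite[Proposition~1 and Step~1 of Theorem~1]{sab}}]\label{prop}
The pair $(P_{k+1},Q_{k+1})$ equals $(\Phi P_k,\Psi Q_k)$ after successful sensing, $(\Phi Q_k,\Phi Q_k)$ after a successful transmission, and $(\Phi P_k,\Phi Q_k)$ after a failure. For every ISAC policy, the control $a_k=-L_k\hat x_k$ is optimal, and \eqref{eq:cost} then equals a constant plus $\E\sum_{k=0}^N(\ip{\Gamma_k}{P_k}+\theta u_k)$.
\end{proposition}

This statement needs neither the Lipschitz condition nor an ordering of the links. The modes and outcomes are independent of the Gaussian variables, so conditioning on them gives Kalman filters whose errors do not depend on the control. Completing the square in \eqref{eq:cost} gives the rest.

Set $\Gamma_k=0$ and $J_k=0$ for $k>N$. For all $P,Q\succeq0$, the value function is $J_k=\min\{F_k^0,F_k^1\}$, where, with $Y=\Phi P$ and $X=\Phi Q$,
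\begin{align*}
F_k^0(P,Q)&=\ip{\Gamma_k}P+\lambda_sJ_{k+1}(Y,gX)+\bar\lambda_sJ_{k+1}(Y,X),\\
F_k^1(P,Q)&=\ip{\Gamma_k}P+\theta+\lambda_cJ_{k+1}(X,X)+\bar\lambda_cJ_{k+1}(Y,X).
\end{align*}
This recursion is also valid for $k>N$. The advantage of transmitting is
\begin{equation}\label{eq:delta}
\Delta_k(P,Q)=F_k^0-F_k^1=\lambda_sJ_{k+1}(Y,gX)+(\lambda_c-\lambda_s)J_{k+1}(Y,X)-\lambda_cJ_{k+1}(X,X)-\theta .
\end{equation}

\begin{definition}
The problem has the \emph{order-threshold structure} if, for every $k$, the region $\{\Delta_k\ge0\}$ is upward closed in $P$ and downward closed in $Q$ within $\mathcal D=\{(P,Q):0\preceq Q\preceq P\}$. A \emph{reversal} consists of a time $k$ and matrices $0\preceq Q\preceq Q'\preceq P$ with $\Delta_k(P,Q)<0<\Delta_k(P,Q')$.
\end{definition}

A reversal rules out the structure however ties are broken. Our conditions use the matrices
\[
\Lambda_k=\Gamma_k+\cA\Gamma_{k+1},\qquad
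\Pi_k=\sum_{i\ge1}\frac{1-\bar\lambda_c^{\,i}}{\lambda_c}\,\cA^i\Gamma_{k+i}.
\]

\begin{theorem}\label{thm:main}
Suppose that one of the following holds.
\begin{enumerate}[(a)]
\item $\sigma>0$ and $2\|\Pi_k\|I\preceq\sigma^2\Lambda_k$ for $1\le k<N$. If $\lambda_s>\lambda_c$, then also $\sigma\ge1$.
\item $n=1$, $|A|\le1$, $\Gamma_k$ is nonincreasing in $k$, $\lambda_s\le\lambda_c$, and $\sigma\ge3$.
\item $\rho(A)^2\max\{\bar\lambda_s,\bar\lambda_c\}<1$, $\Gamma_k\preceq\overline\omega I$ for all $k$, $\Lambda_k\succeq\underline\omega I\succ0$ for $1\le k<N$, and $\sigma^2\ge c_*(1+\theta)$. Here $c_*\ge1$ is a constant that depends only on $A,\lambda_s,\lambda_c,\overline\omega,\underline\omega$.
\end{enumerate}
Then every $\Delta_k$ is nondecreasing in $P$ and nonincreasing in $Q$. Hence the problem has the order-threshold structure, and the optimal control is $a_k=-L_k\hat x_k$.
\end{theorem}

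Note that (a) and (b) hold for all prices at once, and that the accuracy required in (b) and (c) does not grow with $N$. The monotonicity of $\Gamma_k$ in (b) is automatic when the weights, including the terminal one, are time invariant. Indeed, $S_N\ge S_{N+1}$ in that case, the Riccati map is monotone, and the scalar $\Gamma_k$ is nondecreasing in $S_{k+1}$.

\begin{IEEEproof}
There are six steps. The first two give a criterion for monotonicity in $Q$, the next three verify it, and the last treats $P$.

\noindent\textit{Step 1 (slopes):}
For $X\succ0$, $gX$ is the Loewner minimum over $K$ of $(I-KC)X(I-KC)^T+KVK^T$. At the minimiser, $I-KC=G_X:=(I+XR)^{-1}$. Thus $g$ is monotone, $gX\preceq X$, and
\begin{equation}\label{eq:g}
gX'\preceq gX+G_X(X'-X)G_X^T,
\end{equation}
with equality to first order. If $\sigma>0$, then $G_X=R^{-1}(R^{-1}+X)^{-1}$, so
\begin{equation}\label{eq:G}
gX\preceq I/\sigma,\qquad \|G_X\|\le1/\sigma\qquad(X\succeq I).
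\end{equation}
By backward induction, $J_k$ is continuous and nondecreasing in both arguments. It follows that $J_k(0,0)\ge J_{k+1}(0,0)$ and $\Delta_k(Q,Q)\le0$.

Fix the optimal rule that transmits exactly when $\Delta_k>0$. It senses on the diagonal $P=Q$. Let $\alpha_k=\beta_k=0$ for $k>N$, and write $D_k(X)=\alpha_k(X,X)+\beta_k(X,X)$. With $Y=\Phi P$ and $X=\Phi Q$, define the following functions of $(P,Q)$:
\begin{align*}
\alpha^0_k&=\Gamma_k+\cA[\lambda_s\alpha_{k+1}(Y,gX)+\bar\lambda_s\alpha_{k+1}(Y,X)],&
\alpha^1_k&=\Gamma_k+\bar\lambda_c\cA\alpha_{k+1}(Y,X),\\
\beta^0_k&=\cA[\lambda_sG_X^T\beta_{k+1}(Y,gX)G_X+\bar\lambda_s\beta_{k+1}(Y,X)],&
\beta^1_k&=\cA[\lambda_cD_{k+1}(X)+\bar\lambda_c\beta_{k+1}(Y,X)].
\end{align*}
Set $(\alpha_k,\beta_k)=(\alpha_k^u,\beta_k^u)$, where $u$ is the mode chosen at $(P,Q)$. Then $\alpha_k\succeq\Gamma_k$ and $\beta_k\succeq0$. Induction with \eqref{eq:g} gives
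\begin{equation}\label{eq:super}
J_k(P',Q')\le J_k(P,Q)+\ip{\alpha_k(P,Q)}{P'-P}+\ip{\beta_k(P,Q)}{Q'-Q},
\end{equation}
and the same inequality for $F_k^u$ with $(\alpha^u_k,\beta^u_k)$. In particular,
\begin{equation}\label{eq:secant}
\ip{\alpha_k(P,Q)}P+\ip{\beta_k(P,Q)}Q\le J_k(P,Q)-J_k(0,0).
\end{equation}

Each $F^u_k$ is continuous and concave, so its increment along a segment is the integral of these supergradients. Hence $\Delta_{k-1}$ is nonincreasing in $Q$ if $\beta^0_{k-1}\preceq\beta^1_{k-1}$ everywhere. That inequality follows from
\begin{equation}\label{eq:Q}
\lambda_sG_X^T\beta_k(P,gX)G_X+(\lambda_c-\lambda_s)\beta_k(P,X)\preceq\lambda_cD_k(X)\qquad(P\succeq0,\ X\succeq I),
\end{equation}
which is a differential form of the class $\mathcal W$ in~\cite{sab}. For $k\ge N$, \eqref{eq:Q} holds because $\beta_k=0$. We prove it for all $k\ge1$ by backward induction.

\noindent\textit{Step 2 (a criterion free of $P$):}
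Define
\[
b_k(Q)=\lambda_c\sum_{j\ge0}\bar\lambda_c^{\,j}\cA^{j+1}D_{k+j+1}(\Phi^{j+1}Q)
=\cA[\lambda_cD_{k+1}(\Phi Q)+\bar\lambda_cb_{k+1}(\Phi Q)].
\]
Assume \eqref{eq:Q} at all times after $k$. Then $\beta_t\preceq\beta^1_t$ for $t\ge k$, and iteration yields
\begin{equation}\label{eq:b}
\beta_t(P,Q)\preceq b_t(Q)\qquad(t\ge k).
\end{equation}
Since the rule senses on the diagonal,
\[
D_k(X)\succeq\Gamma_k+\lambda_s\cA\alpha_{k+1}(\Phi X,\Psi X)+\bar\lambda_s\cA D_{k+1}(\Phi X)\succeq\Lambda_k .
\]
Put $E_k=\lambda_cD_k-(\lambda_c-\lambda_s)b_k$. As $\bar\lambda_s-(\lambda_c-\lambda_s)=\bar\lambda_c$, we obtain
\[
E_k(X)\succeq\lambda_c[\Gamma_k+\lambda_s\cA\alpha_{k+1}(\Phi X,\Psi X)]+\bar\lambda_c\cA E_{k+1}(\Phi X).
\]
Writing $X_j=\Phi^{j+1}X$ and iterating, we get
\[
E_k(X)\succeq e_k(X):=\lambda_c\sum_{j\ge0}\bar\lambda_c^{\,j}\cA^j\big[\Gamma_{k+j}+\lambda_s\cA\alpha_{k+j+1}(X_j,gX_j)\big]\succeq\lambda_s\lambda_c\Lambda_k.
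\]
If $\lambda_s\le\lambda_c$, then by \eqref{eq:b}, inequality \eqref{eq:Q} at time $k$ follows from
\begin{equation}\label{eq:fine}
\lambda_sG_X^Tb_k(gX)G_X\preceq e_k(X)\qquad(X\succeq I).
\end{equation}
For either order of the links, it follows from
\begin{equation}\label{eq:coarse}
G_X^Tb_k(gX)G_X\preceq\lambda_c\Lambda_k\qquad(X\succeq I).
\end{equation}
Indeed, \eqref{eq:coarse} implies \eqref{eq:fine}. If $\lambda_s>\lambda_c$, we instead drop the second term of \eqref{eq:Q} and use $D_k\succeq\Lambda_k$.

\noindent\textit{Step 3 (condition (a)):}
Inequality \eqref{eq:coarse} is trivial for $k\ge N$. Assume it at all times after $k$, and let $t>k$. The recursions give $\alpha_t\preceq\sum_{i\ge0}\cA^i\Gamma_{t+i}$. Let $p_i=\lambda_s\bar\lambda_s^{\,i-1}$. Unrolling $\beta_t^0$ along the diagonal and using \eqref{eq:b} and \eqref{eq:coarse}, we find
\[
\beta_t(X,X)\preceq\sum_{i\ge1}p_i\cA^i\Lambda_{t+i}\preceq\sum_{i\ge1}\cA^i\Gamma_{t+i},
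\]
because $p_i+p_{i+1}\le1$. Thus $D_t\preceq2\sum_{i\ge0}\cA^i\Gamma_{t+i}$, and so $b_k\preceq2\lambda_c\Pi_k$. Now \eqref{eq:G} and (a) give \eqref{eq:coarse} at time $k$.

\noindent\textit{Step 4 (condition (b)):}
Here the slopes need not be bounded uniformly in $N$ and $\theta$, so we compare them with each other. Write $a=A^2$, $h=1/\lambda_s$, and $\kappa=\theta/\lambda_c$. For $x\ge1$, we have $gx\le1/3$ and $G_x^2\le xG_x^2=x/(1+\sigma x)^2\le1/16$. We claim that, for all $t$ and all $y,X,Q\ge0$,
\begin{equation}\label{eq:ratio}
D_t(y)\le\tfrac{16}3\big[\alpha_t(X,Q)+(X+2h)\Gamma_t\big].
\end{equation}

Let $M=\sup\{D_r(y):r\ge t,\ y\ge0\}$. It is finite, and we may assume $M>0$. Let $U$ be the piecewise linear interpolation of $U(\ell)=\sum_{i<\ell}a^i\Gamma_{t+i}$. It is nondecreasing and concave, with $U(0)=0$ and slope at most $\Gamma_t$. For $r\ge t$, backward induction gives first $\beta_r\le M$ everywhere, and then $\beta_r(y,y)\le M/16$.

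We first bound $M$ from above. Starting from any state $(P,Q')$ at a time $r\ge t$, sense until a success and then transmit until a success. This takes $\tau=\tau_s+\tau_c$ slots, where $\tau_s$ and $\tau_c$ are independent geometric variables with means at most $h$. Hence $\E\tau\le2h$ and $\E\tau^2\le6h^2$. The expected price paid is $\kappa$. The source variance after $i<\tau$ slots is at most $P+i$. The final state is $(Z,Z)$ with $Z\le\tau_c+1/3$, and \eqref{eq:super} gives $J_{r+\tau}(Z,Z)\le J_r(0,0)+MZ$. By \eqref{eq:secant},
\begin{equation}\label{eq:reset}
P\alpha_r(P,Q')\le\kappa+(2hP+3h^2)\Gamma_t+(h+\tfrac13)M .
\end{equation}
For an integer $\ell\ge1$, the recursion for $\alpha$ gives
\[
\alpha_r(y,y)\le U(\ell)+a^\ell\sup_{Q'}\alpha_{r+\ell}(\Phi^\ell y,Q'),
\]
and $\Phi^\ell y\ge\max\{1,\ell a^\ell\}$. Apply \eqref{eq:reset}, add $\beta_r(y,y)$, and take the supremum over $r$ and $y$:
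\begin{equation}\label{eq:M}
\tfrac{15}{16}M\le U(\ell)+2h\Gamma_t+\frac{\kappa+3h^2\Gamma_t+(h+\frac13)M}{\ell}.
\end{equation}

Next we bound $\alpha_t(X,Q)$ from below. If the rule transmits in state $(P,Q')$ at a time $r\ge t$, then \eqref{eq:delta} and \eqref{eq:super} give
\[
\kappa<J_{r+1}(\Phi P,\Phi Q')-J_{r+1}(\Phi Q',\Phi Q')\le MP.
\]
Let $m\ge0$ be the least integer with $\kappa\le(X+m)M$. From $(X,Q)$ at time $t$, the source variance after $i$ sensing slots is at most $X+i$. The rule therefore senses in the first $m$ slots, whatever their outcomes. It follows that $\alpha_t(X,Q)\ge U(m+1)$.

Take $\ell=\lceil3(X+m+h)+1\rceil\le3(m+1)+3(X+h)$. Then $U(\ell)\le3\alpha_t(X,Q)+3(X+h)\Gamma_t$, and the fraction in \eqref{eq:M} is at most $M/3+h\Gamma_t$. Consequently,
\[
\tfrac9{16}M\le(\tfrac{15}{16}-\tfrac13)M\le3\alpha_t(X,Q)+(3X+6h)\Gamma_t,
\]
which proves \eqref{eq:ratio}.

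Now fix $x\ge1$. Apply \eqref{eq:ratio} at time $t=k+j+1$ and state $(X_j,gX_j)$, where $X_j=\Phi^{j+1}x\le x+j+1$. Since $\Gamma_t\le\alpha_t$, for every $y\ge0$ we have
\[
G_x^2D_t(y)\le\tfrac13[\alpha_t(X_j,gX_j)+(j+2+2h)\Gamma_t]\le\alpha_t(X_j,gX_j)+\tfrac13(j+2h)\Gamma_{k+j}.
\]
The numbers $\pi_j=(a\bar\lambda_c)^j\Gamma_{k+j}$ satisfy $\pi_{j+i}\le\bar\lambda_c^{\,i}\pi_j$. Hence $\sum_jj\pi_j=\sum_{i\ge1}\sum_{j\ge0}\pi_{j+i}\le h\sum_j\pi_j$. Multiplying the last display by $\lambda_s\lambda_c\bar\lambda_c^{\,j}a^{j+1}$, taking $y=\Phi^{j+1}gx$, and summing over $j$ proves \eqref{eq:fine}.

\noindent\textit{Step 5 (condition (c)):}
The constants $c_1,c_2,c_3$ below depend only on $A,\lambda_s,\lambda_c,\overline\omega$. Together with \eqref{eq:Q}, we prove
\begin{equation}\label{eq:span}
J_t(P,Q)-J_t(0,0)\le\zeta\tr P\qquad(P\succeq I,\ Q\preceq P)
\end{equation}
for a number $\zeta$ fixed at the end of the step. Both statements are trivial for $t>N$. Assume them for $t>k$.

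By \eqref{eq:secant}, for such $t$ and $(P,Q)$ we have $\tr\alpha_t(P,Q)\le\zeta\tr P$ and $\ip{D_t(P)}P\le\zeta\tr P$. Since $\Phi^{j+1}Q\succeq A^j(A^j)^T$, it follows that
\begin{equation}\label{eq:bb}
\tr b_t(Q)\le\zeta\lambda_c\|A\|^2\sum_{j\ge0}\bar\lambda_c^{\,j}\tr\Phi^{j+1}I=:c_1\zeta\qquad(t\ge k,\ Q\preceq I).
\end{equation}
The series converges by the loss-rate bound in (c). By \eqref{eq:G}, inequality \eqref{eq:coarse} holds at time $k$ provided that $\sigma^2\lambda_c\underline\omega\ge c_1\zeta$.

It remains to prove \eqref{eq:span} at time $k$. After two or more slots, the state dominates $(\Phi I,0)$ if the last slot was a successful measurement, and it dominates $(I,I)$ otherwise. Therefore
\[
\min\{J_t(I,I),J_t(\Phi I,0)\}\le J_k(0,0)\qquad(t\ge k+2).
\]
Call a state attaining this minimum the \emph{target} at time $t$.

From $(P,Q)$, operate in rounds. In each round, sense until a success, transmit until a success, and then play a block of three slots. The block is $(0,0,1)$ if the target at its end is $(I,I)$, and $(0,1,0)$ otherwise. Stop when all three slots of a block succeed. For either block, this has probability $\lambda_s^2\lambda_c$, independently of the past.

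At the stopping time $t$, each component of the state exceeds that of the target by a positive semidefinite matrix of norm at most $(1+\|A\|^4)/\sigma$. We apply \eqref{eq:super} at the target, using the bounds on $\alpha_t$ and $D_t$ above together with \eqref{eq:b} and \eqref{eq:bb}. The value at stopping is then at most $J_k(0,0)+c_2\zeta/\sigma$.

A round lasts $\tau=\tau_s+\tau_c+3$ slots. If it starts with source covariance $P'\succeq I$, it costs at most $\sum_{i<\tau}(\theta+\overline\omega\tr\Phi^iP')$. By the loss-rate bound, the mean of this sum is at most a constant times $(1+\theta)\tr P'$. The round ends with source covariance at most $\Phi^{\tau_c+3}I$. This bound has finite mean and is independent of whether the block succeeds. The number of rounds is geometric, so their total expected cost is at most $c_3(1+\theta)\tr P$. Thus
\[
J_k(P,Q)-J_k(0,0)\le c_3(1+\theta)\tr P+c_2\zeta/\sigma .
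\]
The induction closes with $\zeta=2c_3(1+\theta)$ and $c_*=\max\{1,4c_2^2,2c_1c_3/(\lambda_c\underline\omega)\}$.

\noindent\textit{Step 6 (monotonicity in $P$):}
If $\lambda_s\le\lambda_c$, this is immediate from \eqref{eq:delta}, as observed in~\cite{sab}. Let $\lambda_s>\lambda_c$. Then $\sigma\ge1$, so $\Psi Q_2\preceq I\preceq\Phi Q_1$ for all $Q_1,Q_2\succeq0$. For $P\preceq P'$, let $d(Q)=J_k(P',Q)-J_k(P,Q)$. We show by backward induction that $d$ is nondecreasing and that
\begin{equation}\label{eq:d}
(\lambda_s-\lambda_c)d(Q_2)\le\lambda_sd(Q_1)\qquad(Q_1,Q_2\succeq0).
\end{equation}
Assume both properties for $d_+(Q)=J_{k+1}(\Phi P',Q)-J_{k+1}(\Phi P,Q)$. With $\delta=\ip{\Gamma_k}{P'-P}$, the corresponding increments of $F_k^0$ and $F_k^1$ are
\[
d^0(Q)=\delta+\lambda_sd_+(\Psi Q)+\bar\lambda_sd_+(\Phi Q),\qquad d^1(Q)=\delta+\bar\lambda_cd_+(\Phi Q).
\]
Both are nondecreasing, and \eqref{eq:d} for $d_+$ gives $d^0\ge d^1$. Hence $\Delta_k$ is nondecreasing in $P$, and $d^1\le d\le d^0$. Moreover,
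\[
(\lambda_s-\lambda_c)d^0(Q_2)\le\lambda_s\big[\delta+(\lambda_s-\lambda_c)d_+(\Phi Q_1)+\bar\lambda_sd_+(\Phi Q_1)\big]=\lambda_sd^1(Q_1),
\]
which gives \eqref{eq:d}.

Finally, let $Q\preceq Q'$, and let $u'$ and $u$ be optimal at $(P',Q')$ and $(P,Q)$, respectively. If $u'\le u$, then $d(Q')\ge d^{u'}(Q')\ge d^u(Q)\ge d(Q)$. If $u'=1$ and $u=0$, then the monotonicity of $d^1$, and that of $\Delta_k$ in $Q$, give
\[
F^1_k(P',Q')-F^1_k(P',Q)\ge F^1_k(P,Q')-F^1_k(P,Q)\ge F^0_k(P,Q')-F^0_k(P,Q).
\]
So $J_k(P',Q')+J_k(P,Q)\ge J_k(P',Q)+J_k(P,Q')$, that is, $d(Q')\ge d(Q)$.
\end{IEEEproof}

We next show that restrictions of this kind are necessary. We take a constant error weight, which arises when the running weights are time invariant and the terminal weight solves the algebraic Riccati equation.

\begin{theorem}\label{thm:conv}
Let $A$ be invertible, let $\Gamma_k=\Gamma\ne0$ for $0\le k\le N$, and put $\Lambda=\Gamma+\cA\Gamma$.
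\begin{enumerate}[(i)]
\item Suppose that $\sigma>0$ and $\Lambda$ is singular, or that $C\ne0$ and $\ker C\not\subseteq\ker(\Gamma A)$. Then a reversal exists for every $N\ge2$, every price, and all link reliabilities.
\item Suppose that $\lambda_s=\lambda_c=1$, $n\ge2$, $\rho(A)\ge1$, $\Lambda\succ0$, and $\sigma\ge2\|A\|^2$. Then, for some $N$, a reversal exists at every sufficiently large price. If $\rho(A)>1$ and $R=\sigma I$, every $\theta\ge c^*\sigma^2$ is large enough, where $c^*$ depends only on $A$ and $\Gamma$.
\item Suppose that $\lambda_s=\lambda_c=1$, $n=1$, and $\sigma>0$. If $|A|>1$, or if $|A|=1$ and $\sigma<3/\sqrt2-2$, then a reversal exists for some $N$ and $\theta$.
\end{enumerate}
\end{theorem}

Note that part (ii) matches Theorem~\ref{thm:main}(c). Under its assumptions with $\rho(A)>1$ and $R=\sigma I$, the accuracy needed to guarantee the structure for all horizons has exact order $\sqrt\theta$ as $\theta\to\infty$. The mechanism behind (ii) and (iii) is that a larger $Q$ makes a second transmission worthwhile. Once a second transmission is planned, there is less reason to delay the first.

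\begin{IEEEproof}
There are four steps. The first two use the following observation. Let $Q\preceq Q'$, and suppose that $\Delta_k(P,Q')>\Delta_k(P,Q)$ for all $P\succeq Q'$ and that $\Delta_k(Q'+tI,Q')\to\infty$ as $t\to\infty$. Since $\Delta_k(Q',Q')\le0$, this function of $t\ge0$ has a last zero. Any slightly larger $t$ gives a reversal.

\noindent\textit{Step 1 (part (i)):}
Let $Z=\cA\Gamma\neq0$. Then $J_{N-1}(P,Q)=\ip\Lambda P+\tr\Gamma-(\lambda_c\ip Z{P-Q}-\theta)^+$. With $Y=\Phi P$ and $X=\Phi Q$,
\begin{equation}\label{eq:two}
\Delta_{N-2}=\lambda_c\ip\Lambda{Y-X}-\theta-\lambda_s(\lambda_c\ip Z{Y-gX}-\theta)^+-(\lambda_c-\lambda_s)(\lambda_c\ip Z{Y-X}-\theta)^+ .
\end{equation}
Along $P=Q+tI$, its eventual slope is at least $\lambda_c\ip\Gamma{AA^T}>0$. Every $X\succeq I$ is of the form $\Phi Q$. It suffices to find $X\succeq I$ and a vector $z$ with
\begin{equation}\label{eq:need}
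\lambda_c\ip Z{X-gX}>\theta,\qquad \lambda_s\lambda_c\,z^TG_X^TZG_Xz>2z^T\Lambda z .
\end{equation}
To see this, let $X'=\Phi Q'=X+\epsilon zz^T$ with $\epsilon>0$ small. For all $P\succeq Q'$, the first positive part in \eqref{eq:two} is active at both $Q$ and $Q'$. Passing from $Q$ to $Q'$ therefore raises \eqref{eq:two} by at least $\lambda_s\lambda_c\ip Z{gX'-gX}-2\epsilon z^T\Lambda z>0$.

In the first case of (i), take $0\ne z\in\ker\Lambda$. Since $gX$ is bounded, the first inequality of \eqref{eq:need} holds on a nonempty open set of matrices $X\succ I$. On this set, $G_Xz=R^{-1}(R^{-1}+X)^{-1}z$ fills an open subset of $\mathbb R^n$, which cannot lie in $\ker Z$.

In the second case, take $\nu\in\ker C$ with $Z\nu\ne0$, take $z$ with $Cz\ne0$, and put $X=I+(z+\xi\nu)(z+\xi\nu)^T$. The matrix $H=CXC^T+V$ does not depend on $\xi$, and $XC^T=\xi\nu(Cz)^T+O(1)$. We have $X-gX=XC^TH^{-1}CX$ and $G_X=I-XC^TH^{-1}C$. Hence both left sides in \eqref{eq:need} grow like $\xi^2$.

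\noindent\textit{Step 2 (part (ii)):}
With reliable links, a policy is a deterministic sequence of modes. Put $\Sigma=R^{-1}$, so that $\Sigma\preceq I/2$ and $A\Sigma A^T\preceq I/2$. For $N\ge4$, define
\[
\Xi=\sum_{i=1}^{N-2}\cA^i\Gamma,\qquad H=\Sigma\Xi\Sigma,\qquad \eta=\frac1{2\|A\|^2+2},\qquad \theta_N=\sum_{i=1}^N\ip\Gamma{\Phi^iI}.
\]
Since $\tr\cA^i\Lambda\ge\lambda_{\min}(\Lambda)\|A^i\|^2$ and $\|A^i\|\ge1$, we have $\|\Xi\|\to\infty$ as $N\to\infty$.

Fix $\theta>\theta_N$. For a unit vector $\nu$, put $\nu_1=A^T\nu$ and $\nu_0=A^T\nu_1$. Let $T$ be the orthogonal projector onto $\nu_0^\perp$. Unless $\nu$ lies on one of at most two lines, both $\ip{\cA^2\Gamma}T$ and $\ip{\cA^3\Gamma}T$ are positive. Take $\nu$ off these lines, and define
\[
Q^{(q)}=\xi T+q\,\nu_0\nu_0^T/|\nu_0|^4,\qquad q\in\{0,1\}.
\]

Let $Q=Q^{(q)}$, $P\succeq Q^{(1)}$, and $\xi$ be large. Among the schedules that begin with sensing, $(0,1,0,0,\dots)$ is best. Apart from the common cost at times $0$ and $1$, it pays at most $\theta+\theta_N$. A further transmission would cost at least $2\theta$ in total. Beginning with $(0,0)$ would cost at least $\ip\Gamma{\Phi^2Q}$, which diverges with $\xi$. Likewise, $(1,0,1,0,0,\dots)$ is best among the schedules that begin with a transmission: all of them have $P_1=\Phi Q$ and $P_2=\Phi^2Q$, and any other first three modes give $P_3=\Phi^3Q$. Up to an additive constant, therefore,
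\[
\Delta_0(P,Q)=\ip{\cA\Gamma}P-\ip{\cA\Lambda}Q+\ip{\Xi+\cA^{N-1}\Gamma}{g\Phi Q}-\ip\Xi{g\Phi^2Q}.
\]

We have $gX=\Sigma-\Sigma(\Sigma+X)^{-1}\Sigma$. The kernels of $ATA^T$ and $A^2T(A^2)^T$ are spanned by $\nu_1$ and $\nu$, respectively. So, as $\xi\to\infty$,
\[
(\Sigma+\Phi Q^{(q)})^{-1}\to\frac{\nu_1\nu_1^T}{d_1+q},\qquad(\Sigma+\Phi^2Q^{(q)})^{-1}\to\frac{\nu\nu^T}{d_2+q},
\]
where $d_1=|\nu_1|^2+\nu_1^T\Sigma\nu_1\le|\nu_1|^2+\frac12$ and $d_2=|\nu_1|^2+1+\nu^T\Sigma\nu$. In particular, $d_1\le(1-\eta)d_2$ and $d_1(d_1+1)\le\eta^{-2}$. The difference $\Delta_0(P,Q^{(1)})-\Delta_0(P,Q^{(0)})$ does not depend on $P$. With $c_4=\|\cA\Lambda\|\|A^{-2}\|^2$, its limit is at least
\begin{equation}\label{eq:lim}
\frac{\nu_1^TH\nu_1}{d_1(d_1+1)}-\frac{\nu^TH\nu}{d_2(d_2+1)}-c_4\ \ge\ \frac{\nu^T[AHA^T-(1-\eta)H]\nu}{d_1(d_1+1)}-c_4 .
\end{equation}
Since $\cA\Xi\succeq\Xi-\cA\Gamma$,
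\[
\ip\Xi{AHA^T-(1-\eta)H}\ge\eta\ip\Xi H-\ip{\cA\Gamma}H\ge\eta\|\Xi\|^2/\|R\|^2-\|\Xi\|\tr\cA\Gamma .
\]
Also, $\tr\Xi\le n\|\Xi\|$. Thus the bracketed matrix in \eqref{eq:lim} has an eigenvalue of at least $(\eta\|\Xi\|/\|R\|^2-\tr\cA\Gamma)/n$, whenever this number is positive. Consequently, there is $c_5=c_5(A,\Gamma)$ such that $\|\Xi\|\ge c_5\|R\|^2$ makes \eqref{eq:lim} positive on a nonempty open set of unit vectors. As $n\ge2$, one of them avoids the two lines. The opening observation now gives a reversal.

If $\rho(A)>1$, the Jordan form gives $\|A^i\|\asymp i^r\rho(A)^i$ for some $r\ge0$. Then $\|\Xi\|\asymp\|A^N\|^2$ and $\theta_N=O(\|A^N\|^2)$. For $R=\sigma I$, the least $N\ge4$ with $\|\Xi\|\ge c_5\sigma^2$ has $\theta_N=O(\sigma^2)$.

\noindent\textit{Step 3 (part (iii), $|A|>1$):}
Scale the cost so that $\Gamma=1$, and omit the common covariance cost at time $0$. Let $a=A^2$, $P=pa^N$, and $\theta=\vartheta a^N$, with $p,\vartheta>0$ and $Q$ fixed. Define
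\[
r_j=\sum_{i=1}^ja^i,\qquad f_j(Q)=\frac{a^{1-j}}{a-1}\Big(\Psi^jQ+\frac1{a-1}\Big),\qquad \mu(Q)=\min_{j\ge1}\{pr_j+f_j(Q)\}.
\]
Divide all costs by $a^N$. A schedule that senses in its first $j$ slots costs at least $pr_j$, so only boundedly many slots can be optimal for the first transmission. If the first transmission is in slot $j$ and there is no other, the cost tends to $\vartheta+pr_j+f_j(Q)$. With further transmissions, it is at least $2\vartheta+pr_j$. One further transmission in slot $\lfloor N/2\rfloor$ attains this bound in the limit. Hence
\[
a^{-N}\Delta_0(P,Q)\to\min\{\mu(Q),\vartheta+pa\}-\min\{f_0(Q),\vartheta\}.
\]
Take any $Q<Q'$. Since $\Psi Q<\Phi Q$, we have $f_1(Q)<f_0(Q)$, so $\mu(Q)<f_0(Q)$ for small $p$. Also, $\mu$ is strictly increasing. Choose $\vartheta$ with $\mu(Q)<\vartheta<\min\{\mu(Q'),f_0(Q)\}$. The limit is then negative at $Q$ and positive at $Q'$.

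\noindent\textit{Step 4 (part (iii), $|A|=1$):}
Now $\Psi$ is an increasing contraction. Let $q$ be its fixed point and $\varrho=1+\sigma(q+1)$. Then $\Psi'(q)=\varrho^{-2}$ and $\sigma=(\varrho-1)^2/\varrho$, so the hypothesis says that $\Psi'(q)>1/2$.

Let $P=pN$ with $p>1$, and let $\theta=N^2/4+\vartheta N$. Schedules with no transmission, or with at least three, cost at least $(7/8-o(1))N^2$. For either first mode, the cost $(3/4+o(1))N^2$ is attainable. Thus only schedules with one or two transmissions matter.

Let the transmissions be in slots $j$ and $j+\ell$, and put $\ell'=N-j-\ell$. Subtract $\theta+N(N+1)/2$ from the cost and divide by $N$. The results for one and for two transmissions are, respectively,
\[
pj-\frac{j(N-j)}N+\frac{N-j}N\Psi^jQ,\qquad
pj-\frac{j(N-j)}N+\vartheta+\frac{N^2/4-\ell\ell'+\ell\,\Psi^jQ+\ell'\,\Psi^{\ell-1}\Phi\Psi^jQ}N .
\]
Both are at least $(p-1)j-|\vartheta|$, so the optimal $j$ is bounded. In the second expression, the optimal $\ell$ has $|\ell-\ell'|=O(\sqrt N)$. After optimising $\ell$, the limits are
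\[
\phi_j(Q)=(p-1)j+\Psi^jQ,\qquad\psi_j(Q)=\vartheta+(p-\tfrac12)j+\tfrac12(\Psi^jQ+q).
\]

Choose $Q_*>q$ so close to $q$ that $\Psi'(Q_*)>1/2$ and $Q_*-\Psi Q_*<1$. The numbers $\delta_j=\Psi^jQ_*-\Psi^{j+1}Q_*$ are positive and strictly decreasing. Take $p-1\in(\delta_1,\delta_0)$. At $Q_*$, the sequence $\phi_j$ has its unique minimum at $j=1$, and $\psi_j$ has its unique minimum at $j=0$. Choose $\vartheta$ so that $\phi_1(Q_*)=\psi_0(Q_*)$. Near $Q_*$, we then have $\Delta_0/N\to\phi_1-\psi_0$. This limit vanishes at $Q_*$ with derivative $\Psi'(Q_*)-1/2>0$, which gives a reversal for large $N$.
\end{IEEEproof}

\begin{corollary}\label{cor}
Let $A$ be invertible and $\Gamma_k=\Gamma\ne0$ for $0\le k\le N$. The following are equivalent.
\begin{enumerate}[1)]
\item There is $\sigma_0<\infty$ such that the order-threshold structure holds for every sensor with $\sigma\ge\sigma_0$, every horizon, every price, and all $0<\lambda_s\le\lambda_c\le1$.
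\item $\Gamma+A^T\Gamma A\succ0$, and either $\rho(A)<1$, or $n=1$ and $|A|=1$.
\end{enumerate}
\end{corollary}
\begin{IEEEproof}
Assume 2). If $\rho(A)<1$, then $\Pi_k\preceq\sum_{i\ge1}i\cA^i\Gamma$. So Theorem~\ref{thm:main}(a) applies with $\sigma_0^2=2\|\sum_{i\ge1}i\cA^i\Gamma\|/\lambda_{\min}(\Gamma+\cA\Gamma)$. If $n=1$ and $|A|=1$, Theorem~\ref{thm:main}(b) applies with $\sigma_0=3$. If 2) fails, one of the three parts of Theorem~\ref{thm:conv} gives a reversal for arbitrarily large $\sigma$.
\end{IEEEproof}

\section{Numerical Examples}\label{sec:num}
Both examples can be checked by hand. The first is the system simulated in~\cite{sab}, with $A=0.9$, $B=C=1$, $W=0.3$, $V=0.1$, and unit weights. There, the structure was observed on a grid for $N=50$ and $(\lambda_s,\lambda_c)=(0.8,0.85)$. Since $\sigma=3$, Theorem~\ref{thm:main}(b) proves it for every horizon, every price, and all $\lambda_s\le\lambda_c$. Moreover, $2\Pi_k\le8.53\,\Gamma_{k+1}/\lambda_c$ and $\sigma^2\Lambda_k\ge16.29\,\Gamma_{k+1}$. Hence Theorem~\ref{thm:main}(a) covers every $\lambda_s$ when $\lambda_c\ge0.53$.

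The second is a stable source with a reversal. Take $n=2$, $A=I/2$, $W=\Gamma=I$, $C=(1,0)$, $V=1$, $\theta=0$, $N=2$, and reliable links. Then \eqref{eq:two} becomes
\[
\Delta_0=\tr(Y-X)-\frac{X_{11}^2+X_{12}^2}{4(X_{11}+1)}.
\]
Let $Q=4(1,9)^T(1,9)$, $Q'=Q+\operatorname{diag}(4,0)$, and $P=Q'+12I$. We find $\Delta_0(P,Q)=-1/12$ and $\Delta_0(P,Q')=3/8$. Greater uncertainty at the base station thus changes the optimal mode from sensing to communication.

\section{Conclusion}\label{sec:con}
We proved the order-threshold structure of optimal ISAC policies under three conditions on the model data. For invertible dynamics and a constant nonzero error weight, we identified exactly the sources for which accurate sensing guarantees it at all horizons and prices. Three questions remain open. The best constant in Theorem~\ref{thm:main}(b) is only located between $3/\sqrt2-2\approx0.121$ and $3$. We do not know whether that part extends to $\lambda_s>\lambda_c$. Finally, our reversals concern the full domain $\mathcal D$, as does the theorem of~\cite{sab}, and weaker conditions may suffice on the covariances reachable from a given prior.

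\end{document}
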